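\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\oP}{\overline{P}}
\newcommand{\uP}{\underline{P}}
\newcommand{\oG}{\overline{G}}
\newcommand{\uG}{\underline{G}}

\begin{document}
\title[Model-independent Bounds at Short Maturities]{Model-independent Bounds at Short Maturities:\\ Explicit Asymptotics for Martingale Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the short-maturity behaviour of the optimal model-independent bounds for out-of-the-money options, given the marginals at any number of dates. For a general continuous payoff, the exponential orders of both bounds are obtained from a deterministic recursion. For Asian and forward-start options we give closed formulae whose ratio to the optimal bounds tends to one, together with matching semi-static hedges and exactly calibrated models. We also treat continuous averaging when the whole volatility surface is prescribed.

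\medskip
\noindent{\bfseries Mathematics Subject Classification (2020)}\enspace 91G20, 60G42, 60F10, 49Q22
\end{abstract}

\maketitle

\section{Introduction}

Two models which reproduce the same vanilla smiles may disagree substantially about the price of an exotic option. Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP13} expressed the extreme prices as the values of a martingale transport problem and proved that they equal the optimal costs of semi-static sub- and superhedging. Duality does not tell us what these values are. The same authors found a wide range numerically for forward-start options, reported a narrower one for Asian options, and pointed out that the explicit form of the optimal Asian bounds was an open problem.

Within a single model, the standard substitute for a closed formula is a short-maturity limit \cite{BBF02,PZ16}. Here we compute this limit for the transport problem itself. At the exponential scale, which is the one that determines implied volatility, the infinite-dimensional linear program reduces to a deterministic problem for a general payoff. For Asian and forward-start options we go further and identify the bounds up to a factor $1+o(1)$.

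The results are asymptotic. We do not obtain exact formulae at a fixed maturity, and at-the-money strikes are not covered.

\subsection{Setting}

We consider one asset with spot price $s_0$, observed at $n\ge2$ dates, and zero interest rates. A \emph{martingale measure} is a finite, not necessarily normalized, measure $\gamma$ on $\R^n$ under which the coordinate process $S=(S_i)_{i=1}^n$ is a martingale. We write $|\gamma|$ for its mass and $\gamma^i$ for its marginals.

The market provides probability measures $\mu_1,\ldots,\mu_n$ with mean $s_0$ which increase in the convex order. Their call prices are $\C_i(x)=\int(y-x)^+\,d\mu_i(y)$, and $\M$ is the set of martingale measures with these marginals. The option pays $\Phi=g^+$, where $g:\R^n\to\R$ is continuous and grows at most linearly. It is \emph{out of the money}, i.e.\ $g(s_0,\ldots,s_0)<0$. We study
$$\uP=\inf_{\Q\in\M}\E_\Q[\Phi],\qquad \oP=\sup_{\Q\in\M}\E_\Q[\Phi].$$

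\subsection{Short maturities}

The marginals depend on a parameter $\eps\downarrow0$, which we mostly suppress. The main example is that of maturities $\eps t_1<\ldots<\eps t_n$.

Let $X\ni s_0$ be an open interval. A \emph{rate function} is a continuous map $X\to[0,\infty)$ which vanishes at $s_0$, is strictly monotone on either side of $s_0$, and tends to $\infty$ at both ends of $X$. We fix rate functions $I_1,\ldots,I_n$ with $I_{i+1}<I_i$ on $X\setminus\{s_0\}$. For $r>0$ we set
$$J_i(r)=[a_i(r),b_i(r)]=\{I_i\le r\},\qquad B(r)=J_1(r)\times\ldots\times J_n(r).$$
Note that $J_i(r)$ lies in the interior of $J_{i+1}(r)$. Our assumptions concern vanilla prices only.
\begin{enumerate}
\item[(A1)] On $X$, $\mu_i$ has a density $\rho_i$, and $\eps\log\rho_i\to-I_i$ locally uniformly.
\item[(A2)] For every $r>0$,
$$\tau(r):=\sum_{i=1}^n\int_{\R\setminus J_i(r)}(1+|x|)\,d\mu_i(x)\le e^{-(r-o(1))/\eps}.$$
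\item[(A3)] $\C_{i+1}(x)-\C_i(x)\ge e^{-(I_{i+1}(x)+o(1))/\eps}$, locally uniformly on $X$.
\end{enumerate}
For the sharp asymptotics we also need convergence of hazard rates. Write $\bar\mu_i(x)$ for $\mu_i((x,\infty))$ if $x>s_0$ and for $\mu_i((-\infty,x))$ if $x<s_0$.
\begin{enumerate}
\item[(A4)] On $X\setminus\{s_0\}$, $\rho_i$ is continuous, $I_i$ is $C^1$ with $I_i'\neq0$, and $\eps\rho_i/\bar\mu_i\to|I_i'|$ locally uniformly.
\end{enumerate}
All four conditions hold for Bachelier and Black--Scholes marginals at maturities $\eps t_i$, with $I_i(x)=(x-s_0)^2/(2\sigma^2t_i)$ and $I_i(x)=\log^2(x/s_0)/(2\sigma^2t_i)$, respectively. Indeed, (A1), (A2) and (A4) are elementary Gaussian estimates, and (A3) follows by integrating Dupire's equation between consecutive maturities. Other rate functions describe skewed smiles. Given (A2) and the regularity of $I_i$ and $\rho_i$ in (A4), the limits in (A1) and (A4) follow from any locally uniform heat kernel expansion $\rho_i=\eps^{-1/2}(f_i+o(1))e^{-I_i/\eps}$ with $f_i$ positive and continuous.

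\subsection{A deterministic formulation}

Paths outside the box $B(r)$ have probability at most about $e^{-r/\eps}$ in every calibrated model. This suggests that the upper bound is governed by
$$\oG(r)=\max_{s\in B(r)}g(s).$$
The lower bound has to take the martingale property into account. Put $g_n^r=g$, and for $j<n$ and $s\in\R^j$ with $s_j\in J_{j+1}(r)$ put
\begin{equation}\label{rec}
g_j^r(s)=\max\Big\{\min_{a_{j+1}(r)\le y\le s_j}g_{j+1}^r(s,y),\ \min_{s_j\le y\le b_{j+1}(r)}g_{j+1}^r(s,y)\Big\}.
\end{equation}
This is the quasi-convex envelope in the last variable, evaluated at the current price. It is negative precisely when the history $s$ can be continued as a martingale which stays in the box and ends in $\{g<0\}$. Even the cheapest model must deliver mass of about $e^{-r/\eps}$ to both ends of each $J_i(r)$, and it will look for a history which does so at no cost. This leads to
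$$\uG(r)=\max_{1\le i\le n}\ \max_{y\in\{a_i(r),b_i(r)\}}\ \min_{s\in B(r),\,s_i=y}\ \max_{j\le i}\ g_j^r(s_1,\ldots,s_j).$$

\subsection{Main results}

\begin{thm}\label{T1}
Assume (A1)--(A3), and let $(P,G)$ be either $(\oP,\oG)$ or $(\uP,\uG)$. Then
\begin{equation}\label{rate}
\begin{split}
\inf\{r>0:G(r)\ge0\}&\le\liminf_{\eps\to0}(-\eps\log P)\\
&\le\limsup_{\eps\to0}(-\eps\log P)\le\inf\{r>0:G(r)>0\}.
\end{split}
\end{equation}
\end{thm}

Replacing $g$ by $g-K$ replaces $G$ by $G-K$. Hence, along a family of strikes $K$, the two outer terms of \eqref{rate} coincide with at most countably many exceptions.

\medskip

Fixed- and floating-strike Asian options and forward-start options have the form
\begin{equation}\label{lin}
g(s)=\sum_{i=1}^nw_is_i-K,\qquad w_i\neq0.
\end{equation}
Put $W_k=w_k+\ldots+w_n$. The option is out of the money if $W_1s_0<K$, and the case $W_1s_0>K$ reduces to this one by put-call parity. We will see that
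\begin{equation}\label{Hk}
\uG=\max_{1\le k\le n}H_k,\qquad H_k(r)=\sum_{i<k}\min_{x\in J_i(r)}w_ix+\max_{x\in J_k(r)}W_kx-K.
\end{equation}
For the next theorem, consider one of the following two cases.
\begin{enumerate}
\item[(U)] $P=\oP$, and $\oG$ has a zero $r>0$. Set $k=n$ and $H=\oG$.
\item[(L)] $P=\uP$, and $\uG$ has a first zero $r>0$. This zero is non-degenerate: $H_k(r)=0$ for exactly one $k$, and $H_k'(r)>0$. Set $H=H_k$.
\end{enumerate}
In both cases
$$H=\sum_{i\le k}\omega_ic_i-K,\qquad \omega=(w_1,\ldots,w_{k-1},W_k),$$
where $c_i\in\{a_i,b_i\}$ is the endpoint selected by the relevant maximum or minimum. Let $\hat c_i$ be the opposite endpoint, and define
\begin{equation}\label{const}
\begin{gathered}
\theta_i=\omega_ic_i'(r),\qquad \Theta=\sum_{i\le k}\theta_i>0,\\
\pi_i=\prod_{j=i+1}^k\frac{c_{j-1}(r)-\hat c_j(r)}{c_j(r)-\hat c_j(r)},\qquad \Lambda=\prod_{i\le k}\pi_i^{\theta_i/\Theta}.
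\end{gathered}
\end{equation}
Thus $\pi_i$ is the probability that the binomial martingale on the corners of $B(r)$, started from $c_i(r)$ at date $i$, follows the path $c(r)$ until date $k$.

Finally, let $c_i^\eps(v)$ be the quantile on the same side of $s_0$ as $c_i$ with $\bar\mu_i(c_i^\eps(v))=e^{-v/\eps}$. For small $\eps$ the equation
$$\sum_{i\le k}\omega_ic_i^\eps(r_\eps)=K$$
has a unique solution $r_\eps$ near $r$, and $r_\eps\to r$ (see Section \ref{sec:sharp}).

\begin{thm}\label{T2}
Assume (A1)--(A4) and let $g$ be as in \eqref{lin}. In both cases (U) and (L),
$$P=(1+o(1))\,\Lambda\,\Theta\,\eps\,e^{-r_\eps/\eps}.$$
\end{thm}

The proof exhibits asymptotically optimal hedges. Apart from trading in the underlying and far out-of-the-money options of negligible cost, they use one vanilla option per date. Up to an arbitrarily small margin, the superhedge holds $\pi_i|w_i|$ options of maturity $i$. The subhedge is long $|W_k|$ options of maturity $k$ and short $\pi_i|w_i|$ options of each maturity $i<k$.

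Theorem \ref{T3} below is the analogue of Theorem \ref{T1} for a continuously monitored Asian call, with marginals prescribed at all times. It has the following consequence.

\begin{cor}\label{fake}
Let $S$ range over all c\`adl\`ag martingales with $S_t\sim N(0,t)$ for $0\le t\le1$, and let $A=\int_0^1S_t\,dt$. As $K\to\infty$,
$$\log\sup_S\E[(A-K)^+]\sim-\tfrac98K^2,\qquad\log\inf_S\E[(A-K)^+]\sim-\tfrac{45}8K^2.$$
\end{cor}

For Brownian motion itself the constant is $\frac32$.

\subsection{Comparison with previous results}

Martingale transport problems have been solved for payoffs with a special structure. Examples are the at-the-money forward-start straddle \cite{HN12,HK15}, costs of Spence--Mirrlees type \cite{BJ16,NST20} and lookback options \cite{Ho98,HOST16}. Forward-start options with other strikes were studied numerically in \cite{BHP13,BJLR17}.

For Asian options, the comonotone upper bound \cite{SGD00} ignores the martingale constraint, and the lower bounds of \cite{AMS08} come from conditioning. Neither is optimal in general. The closest work on the optimal bounds is that of Stebegg \cite{St14}, who describes the geometry of optimizers for two dates, and of Cox and K\"allblad \cite{CK17}, who treat continuous averaging with one marginal by dynamic programming. The problem with many marginals is approached numerically in \cite{EKK24}. We are not aware of earlier formulae for the optimal Asian bounds with an arbitrary number of marginals, exact or asymptotic. The short-maturity results of Pirjol and Zhu \cite{PZ16} concern a given local volatility model and rely on its sample path large deviations, which are not available over $\M$.

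Several ingredients have precedents. The recursion \eqref{rec} is a counterpart of the convex envelope in \cite[Section 4.4]{BHP13} and of the iterated envelopes in \cite{BN14}. Removing a partial transport while keeping the remainders in convex order is the idea behind the shadow of \cite{BJ16}. Lemma \ref{cheap} uses the Doob-type hedge familiar from \cite{Ho98}, and static subhedges with long and short positions appear for baskets in \cite{HLW05}. Jump martingales which feed the growing tails of a continuum of marginals appear in \cite{Ho16}. The main new step is Proposition \ref{complete}, which matches all marginals exactly while controlling which paths are used.

\section{Completion of partial transport plans}

We will construct the relevant, exponentially small, part of a model by hand. The rest is supplied by Strassen's theorem \cite{St65}: \emph{finite measures $\nu_1,\ldots,\nu_n$ on $\R$ with finite first moments, equal masses and equal means are the marginals of a martingale measure if $\int(y-x)^+\,d\nu_i(y)$ is non-decreasing in $i$ for every $x$.}

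Throughout, $L$ denotes a constant which may change from line to line and depends neither on $\eps$ nor on $\Q\in\M$. Since $|S_i|\le L+|S_i|\1_{\{S_i\notin J_i(r)\}}$, every $\Q\in\M$ satisfies
\begin{equation}\label{tail}
\E_\Q\big[(1+|S_1|+\ldots+|S_n|)\1_{\{S\notin B(r)\}}\big]\le L\tau(r).
\end{equation}
By backward induction, $g_j^r(s)$ is jointly continuous in $(r,s)$, because the endpoints of the intervals in \eqref{rec} are.

We call $I_i(y)$ the \emph{level} of $y$ at date $i$. A point $y$ of level $r>0$ is \emph{safe} at date $i$ if there is $s\in B(r)$ with $s_i=y$ and $g_j^r(s_1,\ldots,s_j)<0$ for all $j\le i$. Thus $\uG(r)<0$ if and only if all $2n$ points of level $r$ are safe. For the function $g\equiv-1$, every point is safe.

The first lemma says that mass can be delivered to a safe point free of charge, using only points of strictly lower level on the way.

\begin{lem}\label{tree}
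Let $y$ be safe at date $i$. There are $r'>0$, an open interval $V\ni y$ with $\inf_VI_i>r'$, and a constant $L$ with the following property. For every finite measure $m$ on $V$ there is a martingale measure $\gamma$, concentrated on $\{g<0\}$, such that $|\gamma|\le L|m|$ and
$$\gamma^i=m+\beta_i,\qquad\gamma^j=\beta_j\quad(j\ne i),$$
where each $\beta_j$ is a non-negative measure on $J_j(r')$ with density at most $L|m|$.
\end{lem}

\begin{proof}
Let $r=I_i(y)$ and take $s$ as in the definition of safety. Move $s_1,\ldots,s_{i-1}$ slightly inwards and then choose $r'<r$ close to $r$. By continuity we can arrange that $g_j^{r'}(s_1,\ldots,s_j)<0$ for $j\le i$, that $s_j$ is interior to $J_j(r')$ for $j<i$, and that $y$ is interior to $J_{i+1}(r')$ if $i<n$.

We build a finite tree whose nodes are histories $x\in\R^j$ with $g_j^{r'}(x)<0$. Start from the \emph{spine}, which consists of the nodes $(s_1,\ldots,s_j)$, $j\le i$. Give every node $x\in\R^j$ with $j<n$ two new children $(x,z^-)$ and $(x,z^+)$ such that $z^-<x_j<z^+$, both $z^\pm$ are interior to $J_{j+1}(r')$, and $g_{j+1}^{r'}(x,z^\pm)<0$. They are obtained by slightly moving the two minimizers in \eqref{rec}, which is possible because $x_j$ is interior to $J_{j+1}(r')$. Continue until date $n$. Then $g<0$ at every leaf.

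Let $h,\kappa>0$ be small, put $V=(y-h,y+h)$, and assume $m\ne0$. Attach the law $m/|m|$ to the last node of the spine. To every other node $x\in\R^j$ attach the uniform law on $(x_j-h,x_j+h)$. A particle starts at the root, and on arrival at a node it draws its position independently from the attached law. If the node has a child on the spine, the particle moves there with probability $\kappa$. The remaining probability is divided between the two new children so that the expected next position equals the current one. As $z^-<x_j<z^+$, this can be done for all sufficiently small $h,\kappa$, independently of $m$.

The positions form a martingale. For small $h$ it ends in $\{g<0\}$, the uniform laws at date $j$ live on $J_j(r')$, and $\inf_VI_i>r'$. The end of the spine is reached with probability $\kappa^{i-1}$. Multiplying the law of the positions by $\kappa^{1-i}|m|$ gives $\gamma$.
\end{proof}

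\begin{prop}\label{complete}
Assume (A1)--(A3). Let $r>0$ and suppose that, at every date, all points with level in $(0,r)$ are safe. For every sufficiently small $\delta>0$ the following holds. Let $\gamma_0=\gamma_0^\eps$ be martingale measures on $B(r+2\delta)$ such that
\begin{enumerate}[(i)]
\item $\gamma_0^i\le\mu_i$ for all $i$, and $|\gamma_0|\le e^{-r/(2\eps)}$;
\item for each $r'<r-\delta$ and all small $\eps$, we have $\gamma_0^i\le\frac12\mu_i$ on $J_i(r')$ for all $i$;
\item if $c_i\in\{a_i,b_i\}$ and $c_i(r)$ is not safe at date $i$, then $\gamma_0^i=\mu_i$ between $c_i(r-\delta)$ and $c_i(r+\delta)$.
\end{enumerate}
Then, for small $\eps$, there is $\Q\in\M$ such that
$$\Q\ge\gamma_0\qquad\text{and}\qquad\E_\Q[\Phi]\le\int\Phi\,d\gamma_0+L\tau(r+\delta).$$
\end{prop}

\begin{proof}
\emph{Step 1: Cells.} Apply Lemma \ref{tree} to each of the $2n$ points $c_i(r)$, using $g$ if the point is safe and the constant $-1$ otherwise. Let $\delta<r/2$ be so small that, for each of them, $r'<r-\delta$ and $V$ contains $c_i(r-\delta)$ and $c_i(r+3\delta)$. Fix
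$$r+3\delta>R_1>\ldots>R_n>r+2\delta,$$
and fix $\eta\in(0,r/2)$ such that $g<0$ on $B(\eta)$.

The compact set $\{\eta\le I_i\le r-\delta\}$ consists of safe points, so it is covered by finitely many intervals $V$ from Lemma \ref{tree}. We partition it into finitely many Borel sets, each contained in one of these intervals, and add the two components of $\{r-\delta<I_i\le R_i\}$. This partitions $\{\eta\le I_i\le R_i\}$ into \emph{cells}. Every cell $T$ has a date $i$, a minimal level $\ell_T=\inf_TI_i$, and a tree from Lemma \ref{tree} whose parameter satisfies $r_T'<\min(\ell_T,r-\delta)$. None of this depends on $\eps$.

\emph{Step 2: Filling the cells.} Start from $\gamma_0$ and treat the cells of all dates in order of decreasing $\ell_T$. For a cell $T$ of date $i$, let $m$ be the part of $\mu_i|_T$ which has not been used so far, and add the measure which Lemma \ref{tree} associates with $m$.

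We check that no marginal is ever exceeded. By (A1),
$$|m|\le e^{-(\ell_T-o(1))/\eps},\qquad\rho_j\ge e^{-(r_T'+o(1))/\eps}\quad\text{on }J_j(r_T').$$
Hence $\beta_j\le o(1)\mu_j$. There are finitely many cells, so by (ii) all the $\beta_j$ fit into the unused part of $\mu_j$ outside the cells already filled. They do not charge $T$ or any cell filled earlier, since all points of these cells have level at least $\ell_T>r_T'$.

Let $\gamma\ge\gamma_0$ be the resulting martingale measure and put $\nu_i=\mu_i-\gamma^i\ge0$. Then
$$\nu_i=0\text{ on }\{\eta\le I_i\le R_i\},\qquad\nu_i=\mu_i\text{ off }J_i(R_i),\qquad|\gamma|\le e^{-(\eta-o(1))/\eps}.$$

\emph{Step 3: The remainders are in convex order.} The $\nu_i$ have equal masses and means. Write $D_i(x)=\int(y-x)^+\,d\nu_i(y)$, fix $i<n$, and put $b=b_{i+1}(R_{i+1})$. We claim that $D_i\le D_{i+1}$ for small $\eps$.

On $J_i(\eta)$ we have $D_{i+1}-D_i\ge\C_{i+1}-\C_i-L|\gamma|$. This is positive by (A3), because $\max_{J_i(\eta)}I_{i+1}<\eta$. For $b_i(\eta)<x<b$,
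$$D_i(x)\le L\tau(R_i)\le e^{-(R_i-o(1))/\eps},\qquad D_{i+1}(x)\ge\C_{i+1}(b)\ge e^{-(R_{i+1}+o(1))/\eps},$$
and $R_{i+1}<R_i$. For $x\ge b$ we have $D_i(x)\le\C_i(x)\le\C_{i+1}(x)=D_{i+1}(x)$. To the left of $J_i(\eta)$ the same arguments apply to puts, which is equivalent by put-call parity.

Strassen's theorem now gives a martingale measure $\gamma'$ with marginals $\nu_i$, and $\Q=\gamma+\gamma'$ belongs to $\M$.

\emph{Step 4: The price.} Trees built with $g$ contribute nothing. For the other trees, $|m|\le\tau(r+\delta)$ by (iii), and $\Phi$ is bounded on $B(R_1)$. Finally, $\gamma'$-almost every path lies either in $B(\eta)$, where $\Phi=0$, or outside $B(r+\delta)$, where \eqref{tail} applies.
\end{proof}

\section{Proof of Theorem \ref{T1}}

For each of the two bounds, one inequality comes from a hedge and the other from a model.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Upper bound, hedge.} If $\oG(r)<0$, then $\Phi$ vanishes on $B(r)$, and \eqref{tail} gives $\oP\le L\tau(r)$. Together with (A2) this is the first inequality in \eqref{rate}.

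\emph{Upper bound, model.} If $\oG(r)>0$, choose $r'<r$ and an interior point $s$ of $B(r')$ with $g(s)>0$. Carry out the construction in the proof of Lemma \ref{tree} for the function $-1$, with spine $s$ and with uniform laws at all nodes. For small $h$ it yields a martingale law $\Q_0$ on $B(r')$, independent of $\eps$, with bounded marginal densities and $\E_{\Q_0}[\Phi]>0$. By (A1), $\gamma_0=e^{-r/\eps}\Q_0$ satisfies $\gamma_0^i\le o(1)\mu_i$. Proposition \ref{complete}, applied to the function $-1$, gives $\Q\in\M$ with $\Q\ge\gamma_0$. Therefore $\oP\ge e^{-r/\eps}\E_{\Q_0}[\Phi]$.

\emph{Lower bound, model.} If $\uG<0$ on $(0,r]$, then all points with level in $(0,r]$ are safe. Proposition \ref{complete} with $\gamma_0=0$ gives $\uP\le L\tau(r)$.

\emph{Lower bound, hedge.} Suppose that $\uG(r)>0$, and let $i,y$ attain the two outer maxima in its definition. By compactness and continuity there are $R>r$, $c>0$ and a neighbourhood $V$ of $y$ such that
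$$\max_{j\le i}g_j^R(s_1,\ldots,s_j)\ge c\qquad\text{for all }s\in B(R)\text{ with }s_i\in V.$$
For $j=1,\ldots,n$ consider the events
$$F_j=\big\{S_l\in J_l(R)\text{ for }l\le j,\quad g_j^R(S_1,\ldots,S_j)\ge2^{-j}c\big\}.$$
Every $\Q\in\M$ then satisfies $\mu_i(V)\le\tau(R)+\sum_j\Q(F_j)$.

Let $j<n$. On $F_j$, one of the two minima in \eqref{rec} is at least $2^{-j}c$. Put $\Delta_j=1$ if this holds for the second minimum and $\Delta_j=-1$ otherwise. By uniform continuity of $g_{j+1}^R$ on the box, there is $h>0$ such that $F_{j+1}$ occurs whenever $F_j$ occurs, $S_{j+1}\in J_{j+1}(R)$ and $\Delta_j(S_{j+1}-S_j)\ge-h$. Hence, along every path,
$$\1_{F_j}\big(h+\Delta_j(S_{j+1}-S_j)\big)\le L\1_{F_{j+1}}+L(1+|S_{j+1}|)\1_{\{S_{j+1}\notin J_{j+1}(R)\}}.$$
Taking expectations gives $\Q(F_j)\le L\,\Q(F_{j+1})+L\tau(R)$. As $\Phi\ge2^{-n}c$ on $F_n$, we conclude that
$$\mu_i(V)\le L\,\uP+L\tau(R).$$
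By (A1) we have $\mu_i(V)\ge e^{-(r+o(1))/\eps}$, and $\tau(R)$ is exponentially smaller. Thus $\uP\ge e^{-(r+o(1))/\eps}$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{sec:sharp}

Let $g$ be as in \eqref{lin}. If $g_{j+1}^r$ is affine in its last variable, then \eqref{rec} evaluates it at $y=s_j$. Hence
$$g_j^r(s)=M_j(s):=\sum_{i<j}w_is_i+W_js_j-K.$$
For $s\in B(r)$ with $s_k$ maximizing $W_kx$ over $J_k(r)$ we have $M_k(s)\ge H_k(r)$, so $\uG\ge\max_kH_k$. Conversely, given an endpoint $y$ of $J_i(r)$, choose $s_i=y$ and let $s_l$ minimize $w_lx$ over $J_l(r)$ for $l<i$. This path satisfies
\begin{equation}\label{lowpath}
M_j(s)\le H_j(r)\qquad\text{for all }j\le i.
\end{equation}
This proves \eqref{Hk}.

From now on we are in case (U) or (L). In case (U) all $\theta_i$ are positive. In case (L) we have $\theta_i<0$ for $i<k$, so $\theta_k>0$ and $W_k\ne0$.

By (A1) and (A2), $\eps\log\bar\mu_i\to-I_i$ on $X\setminus\{s_0\}$. By monotonicity, $c_i^\eps\to c_i$ locally uniformly on $(0,\infty)$. Differentiating the equation which defines $c_i^\eps$ gives $|(c_i^\eps)'|=\bar\mu_i(c_i^\eps)/(\eps\rho_i(c_i^\eps))$. So (A4) yields
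\begin{equation}\label{C1}
c_i^\eps\to c_i\qquad\text{in }C^1_{\mathrm{loc}}(0,\infty).
\end{equation}
Since $H'(r)=\Theta>0$, this shows that $r_\eps$ is well defined and tends to $r$. We set $N_\eps=\eps e^{-r_\eps/\eps}$ and note that $\tau(R)=o(N_\eps)$ for every fixed $R>r$.

The weights $\pi_i$ enter through the following estimate, which says that no calibrated model follows the path $c(r)$ more reliably than the binomial one.

\begin{lem}\label{cheap}
Let $\zeta>1$. There are $R>r$ and open intervals $U_j\ni c_j(r)$ of length at most one such that $F=\{S_j\in U_j\text{ for all }j\le k\}$ satisfies
$$\E_\Q[f(S_i)\1_F]\le\zeta\pi_i\int f\,d\mu_i+L\tau(R)$$
for all $\Q\in\M$, $i\le k$ and Borel functions $f:\R\to[0,1]$.
\end{lem}

\begin{proof}
Let $p_j\in(0,1)$ be the $j$-th factor in the definition of $\pi_i$. The affine function
$$\ell_j(x)=\frac{x-\hat c_j(R)}{c_j(r)-\hat c_j(R)}$$
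is non-negative on $J_j(R)$. Given $h>0$, take $R$ so close to $r$ and the $U_j$ so small that $(1+h)\ell_j\ge1$ on $U_j$ and $\ell_j\le(1+h)p_j$ on $U_{j-1}$. Then
$$\1_{U_j}(S_j)\le(1+h)\ell_j(S_j)+L(1+|S_j|)\1_{\{S_j\notin J_j(R)\}}.$$
Put $Y_j=f(S_i)\prod_{l=i}^j\1_{U_l}(S_l)$. For $i<j\le k$, multiply the last inequality by $Y_{j-1}$ and use the martingale property to get
$$\E_\Q[Y_j]\le(1+h)^2p_j\,\E_\Q[Y_{j-1}]+L\tau(R).$$
Iterate, with $h$ chosen such that $(1+h)^{2n}\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\zeta>1$.

\emph{Step 1: Strikes.} Let $z_i=\log(\pi_i/\Lambda)$, so that $\sum_i\theta_iz_i=0$. By \eqref{C1} and since $\theta_k\ne0$, there are $z_i^\eps\to z_i$ for which the strikes $K_i=c_i^\eps(r_\eps+\eps z_i^\eps)$ satisfy $\sum_{i\le k}\omega_iK_i=K$. Thus
$$M_k=\sum_{i\le k}\omega_i(S_i-K_i).$$
Let $f_i$ be the payoff of the call with strike $K_i$ if $c_i=b_i$, and of the put if $c_i=a_i$. Its price is the integral of $\bar\mu_i$ beyond $K_i$, that is,
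$$\int f_i\,d\mu_i=\int_{r_\eps+\eps z_i^\eps}^{r+2}e^{-v/\eps}\,|(c_i^\eps)'(v)|\,dv+O(\tau(r+1)).$$
By \eqref{C1} this is asymptotic to $|c_i'(r)|e^{-z_i}N_\eps$. Therefore
\begin{equation}\label{van}
\pi_i|\omega_i|\int f_i\,d\mu_i=(1+o(1))\,|\theta_i|\,\Lambda N_\eps.
\end{equation}

\emph{Step 2: Hedges.} Take $U_j$, $F$ and $R$ from Lemma \ref{cheap}. The lemma remains valid if we move $R$ closer to $r$. For small $\eps$ we have $K_i\in U_i$, so it applies to $f_i\1_{U_i}$.

In case (U), $c(r)$ is the only point of $B(r)$ at which $g\ge0$. For $R$ close to $r$ we thus have $\{g>0\}\cap B(R)\subseteq F$, and hence
$$\Phi\le\sum_{i\le n}|\omega_i|f_i(S_i)\1_F\qquad\text{on }B(R).$$
By \eqref{tail}, Lemma \ref{cheap} and \eqref{van}, $\limsup\oP/N_\eps\le\zeta\Lambda\Theta$.

In case (L) we claim that, for $R$ close to $r$ and small $\eps$,
\begin{equation}\label{sub}
M_k^+\ge|\omega_k|f_k(S_k)-\sum_{i<k}|\omega_i|f_i(S_i)\1_F\qquad\text{on }B(R).
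\end{equation}
This is trivial if $f_k(S_k)=0$. Otherwise $S_k\in U_k$ and $\omega_k(S_k-K_k)=|\omega_k|f_k(S_k)$. On $F$, the claim follows from $\omega_i(S_i-K_i)\ge-|\omega_i|f_i(S_i)$ for $i<k$. Off $F$, there is $i<k$ with $S_i\notin U_i$. Since $c_i(r)$ minimizes $\omega_ix$ on $J_i(r)$, the corresponding term $\omega_i(S_i-K_i)$ exceeds a fixed positive constant. The negative parts of the other terms are arbitrarily small when $R$ is close to $r$ and $\eps$ is small. So $\sum_{i<k}\omega_i(S_i-K_i)\ge0$, and \eqref{sub} holds again.

Jensen's inequality gives $\E_\Q[\Phi]\ge\E_\Q[M_k^+]$. By \eqref{tail}, Lemma \ref{cheap} and \eqref{van},
$$\liminf\uP/N_\eps\ge\Lambda\Big(\theta_k+\zeta\sum_{i<k}\theta_i\Big).$$

\emph{Step 3: A partial model.} Put $\tilde\pi_i=\pi_i/\zeta$ for $i<k$ and $\tilde\pi_k=1$. For $2\le j\le k$ choose a short compact interval $Z_j$ in the interior of $J_j(r)$, close to $\hat c_j(r)$, with midpoint $y_j$. Then choose $\delta>0$ small, in particular so that $Z_j\subseteq J_j(r-2\delta)$. Define $v_\pm$ by $c_k^\eps(v_\pm)=c_k(r\pm\delta)$, so that $v_\pm\to r\pm\delta$. For $v\in[v_-,v_+]$ set
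$$x_i(v)=c_i^\eps(v+\eps\log\tilde\pi_i),\quad p_j(v)=\frac{x_{j-1}(v)-y_j}{x_j(v)-y_j},\quad\pi_i(v)=\prod_{j=i+1}^kp_j(v).$$
If the $Z_j$ are close enough to $\hat c_j(r)$ and $\delta,\eps$ are small, then $0<p_j(v)<1$ and $\pi_i(v)\ge\tilde\pi_i$.

Let $\lambda(dv)=\eps^{-1}e^{-v/\eps}\,dv$ on $[v_-,v_+]$. We define a martingale measure $\gamma_0$ by starting particles at $x_1(v)$ with weight $\lambda(dv)/\pi_1(v)$. For $2\le j\le k$, a particle at $x_{j-1}(v)$ moves to $x_j(v)$ with probability $p_j(v)$. Otherwise it drops out to a uniformly distributed point of $Z_j$ and stays there. After date $k$ nothing moves.

The particles which have not dropped out by date $i\le k$ have weight $\lambda(dv)/\pi_i(v)$. This is at most $\lambda(dv)/\tilde\pi_i$, with equality for $i=k$. Since $\bar\mu_i(x_i(v))=e^{-v/\eps}/\tilde\pi_i$, the map $x_i$ carries $\lambda/\tilde\pi_i$ to the restriction of $\mu_i$ to an interval. The levels in this interval lie between $r-\delta-o(1)$ and $r+\delta+o(1)$. For $i=k$ it is exactly the interval between $c_k(r-\delta)$ and $c_k(r+\delta)$. At a date $i>k$ these particles have density $\rho_k=o(\rho_i)$ on that interval.

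The total mass of $\gamma_0$ is at most $Le^{-v_-/\eps}$. The particles which have dropped out by date $i$ live on $J_i(r-2\delta)$ and have density at most $Le^{-v_-/\eps}$, which is $o(\rho_i)$ there. Altogether, $\gamma_0$ lives on $B(r+2\delta)$ and satisfies (i) and (ii) of Proposition \ref{complete}.

A particle which never drops out receives $\psi(v)^+$, where $\psi(v)=\sum_{i\le k}\omega_ix_i(v)-K$. Let $\tilde\Lambda=\prod_i\tilde\pi_i^{\theta_i/\Theta}$. By \eqref{C1},
$$\eps^{-1}\psi(r_\eps+\eps t)\to\Theta(t+\log\tilde\Lambda)\qquad(t\in\R),$$
and $\Theta/2\le\psi'\le2\Theta$ on $[v_-,v_+]$ if $\delta,\eps$ are small. Dominated convergence gives
\begin{equation}\label{spine}
\frac1{N_\eps}\int\psi^+\,d\lambda\to\int_\R\Theta(t+\log\tilde\Lambda)^+e^{-t}\,dt=\Theta\tilde\Lambda.
\end{equation}

\emph{Step 4: Completion.} In case (U), Proposition \ref{complete} for the function $-1$ gives $\Q\in\M$ with $\Q\ge\gamma_0$. By \eqref{spine}, $\liminf\oP/N_\eps\ge\Theta\tilde\Lambda$.

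In case (L), all points with level in $(0,r)$ are safe because $r$ is the first zero of $\uG$. Every point of level $r$ is safe as well, except possibly $c_k(r)$ at date $k$. To see this, take the path in \eqref{lowpath}. It satisfies $M_j<0$ for $j\ne k$, and also $M_k<0$ unless $s_k=c_k(r)$. If $s_k=c_k(r)$ and the point in question belongs to a date $i>k$, it suffices to move $s_k$ slightly inwards. Hence $\gamma_0$ satisfies (iii) too.

For a particle which drops out at date $j$, the value of $g$ is close to
$$\sum_{i<j}w_ic_i(r)+W_j\hat c_j(r)-K.$$
This is at most $H_j(r)<0$ if $j<k$, and strictly less than $H_k(r)=0$ if $j=k$. With $Z_j$ close enough to $\hat c_j(r)$ and $\delta$ small, these particles therefore receive nothing. Proposition \ref{complete} and \eqref{spine} give $\limsup\uP/N_\eps\le\Theta\tilde\Lambda$.

As $\zeta\downarrow1$, the bounds of Steps 2 and 4 all tend to $\Theta\Lambda$.
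\end{proof}

\section{Further analysis of forward-start and Asian options}

\subsection{Forward-start options}

Consider the payoff $(s_2-\kappa s_1)^+$ with $\kappa>1$, and let $X=(0,\infty)$. Then $H_1<0$, while
$$\oG=b_2-\kappa a_1,\qquad H_2=b_2-\kappa b_1.$$
For Black--Scholes marginals with volatility $\sigma$, the endpoints of $J_i(r)$ are $s_0e^{\pm\sigma\sqrt{2rt_i}}$. The two exponents therefore solve $\sigma\sqrt{2r}\,(\sqrt{t_2}\pm\sqrt{t_1})=\log\kappa$. A price $e^{-(r+o(1))/\eps}$ corresponds to the limiting forward implied volatility $\log\kappa/\sqrt{2r(t_2-t_1)}$. Thus the range of forward implied volatilities over all calibrated models converges to
$$\Big[\sigma\,\frac{\sqrt{t_2}-\sqrt{t_1}}{\sqrt{t_2-t_1}},\ \ \sigma\,\frac{\sqrt{t_2}+\sqrt{t_1}}{\sqrt{t_2-t_1}}\Big].$$
The same computation for the put gives the same interval for $0<\kappa<1$. For the ratio $t_2/t_1=1.5$ used in \cite[Section 4.1]{BHP13}, the interval is approximately $[0.32\sigma,3.15\sigma]$.

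\subsection{Discretely monitored Asian options}

Take $\mu_i=N(s_0,\eps i/n)$, $w_i=1/n$ and $K>s_0$. Then
$$H_k(r)=s_0-K+n^{-3/2}\sqrt{2r}\,h_k,\qquad h_k=(n-k+1)\sqrt k-\sum_{i<k}\sqrt i.$$
For $n\le5$ the unique largest $h_k$ is $h_1$, and Theorem \ref{T2} together with \eqref{van} gives $\uP\sim\C_1(K)$. So the conditioning bound $\uP\ge\C_1(K)$ of \cite{AMS08} is asymptotically sharp. For $n\ge6$ we have $h_2>h_1$, and this bound is too small by an exponential factor.

For $n=12$, for instance, the critical date is $k=3$. In the cheap models constructed above, the paths which matter fall twice, then jump to the upper tail and stay there. This lower bound is due entirely to the martingale constraint. Without it the infimum is zero for every $n\ge3$: the numbers $\sqrt1,\ldots,\sqrt n$ are the side lengths of a closed polygon, so the marginals admit a Gaussian coupling with constant sum.

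The effect on the upper bound is milder. The comonotone bound is the price of the calls with weights $w_i$ and strikes $c_i^\eps(r_\eps)$, which is asymptotic to $\Theta N_\eps$ by the computation leading to \eqref{van}. Hence $\Lambda$ is the limiting ratio of the optimal bound to the comonotone one. In the present example $\theta_i$ is proportional to $\sqrt i$ and $\pi_i=\prod_{j>i}\frac12(1+\sqrt{1-1/j})$. As $n\to\infty$,
$$\log\Lambda\to\frac32\int_0^1\sqrt t\,\log(t^{1/4})\,dt=-\frac16.$$

\subsection{Continuous averaging}

Now let a weakly continuous family $(\mu_t)_{0\le t\le1}$ be given, with $\mu_0=\delta_{s_0}$, increasing in the convex order and depending on $\eps$. For $t>0$ let $\mu_t$ be concentrated on $X$, with density $\rho_t(x)$ and call prices $\C_t(x)$ which are $C^1$ in $(t,x)$. Let $I$ be a rate function, put $I_t=I/t$, and write $\{I\le rt\}=[a_t(r),b_t(r)]$. We assume the following.
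\begin{enumerate}
\item[(B1)] The tail bound (A2) holds for each fixed $t>0$.
\item[(B2)] $\eps\log\rho_t$ and $\eps\log\partial_t\C_t$ tend to $-I_t$ locally uniformly on $(0,1]\times X$.
\item[(B3)] For all $t_0,\eta>0$ and small $\eps$, we have $\partial_t\rho_t(x)>0$ for $t\ge t_0$ and $x\in X$ with $|x-s_0|\ge\eta$. Moreover $\eps\log\partial_t\rho_t\to-I_t$ locally uniformly on $(0,1]\times(X\setminus\{s_0\})$.
\end{enumerate}
For the Bachelier and Black--Scholes surfaces on $[0,\eps]$, rescaled to $[0,1]$, these conditions follow from the explicit densities.

\begin{thm}\label{T3}
Assume (B1)--(B3), let $K>s_0$ and $A=\int_0^1S_t\,dt$. Let $\uP$ and $\oP$ be the infimum and supremum of $\E[(A-K)^+]$ over all c\`adl\`ag martingales with $S_t\sim\mu_t$ for every $t\in[0,1]$. Then \eqref{rate} holds with
\begin{align*}
\oG(r)&=\int_0^1b_t(r)\,dt-K,\\
\uG(r)&=\max_{0\le t\le1}\Big(\int_0^ta_u(r)\,du+(1-t)b_t(r)\Big)-K.
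\end{align*}
\end{thm}

The proof is given in the Appendix.

\begin{proof}[Proof of Corollary \ref{fake}]
Apply Theorem \ref{T3} to $S/K$, with strike $1$, $\eps=K^{-2}$ and $I(x)=x^2/2$. Then $\oG(r)=\frac23\sqrt{2r}-1$ and
$$\uG(r)=\sqrt{2r}\max_{0\le t\le1}\big(t^{1/2}-\tfrac53t^{3/2}\big)-1=\tfrac2{3\sqrt5}\sqrt{2r}-1,$$
the maximum being attained at $t=1/5$. The zeros are $9/8$ and $45/8$.
\end{proof}

For a flat Bachelier surface with volatility $\sigma$, the equivalent normal volatility of an out-of-the-money Asian call thus has the limiting range $[\frac2{3\sqrt5}\sigma,\frac23\sigma]$. The ratio of its endpoints is $\sqrt5$, against almost $10$ in the forward-start example. This agrees with the numerical observation in \cite{BHP13} that vanilla smiles constrain Asian options more tightly.

\section*{Summary}

At short maturities, the model-independent bounds for an out-of-the-money option are governed by the level sets of the marginal rate functions. The upper bound is determined by the first level at which some path ends in the money. The lower bound is determined by the first level at which some marginal can no longer be matched free of charge. For Asian and forward-start options, one binomial tree and one vanilla option per date give the bounds up to a factor $1+o(1)$.

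\section*{Appendix}

We use Kellerer's theorem \cite{Ke72} in the following form: \emph{a weakly continuous family of finite measures on $\R$ with finite first moments, indexed by a compact interval and increasing in the convex order, is the family of marginals of a martingale measure on c\`adl\`ag paths.}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step 1: Hedges.} Suppose that $\oG(r)<0$. For a fine partition $(u_j)$ of $[0,1]$, the step function $K_u=b_{u_j}(r)$, $u\in(u_{j-1},u_j]$, has integral less than $K$. So $(A-K)^+\le\int_0^1(S_u-K_u)^+\,du$. The convex order and (B1) give $\oP\le e^{-(r-o(1))/\eps}$.

Suppose that $\uG(r)>0$. The maximum is attained at some $t\in(0,1)$. For $R>r$ close to $r$ and a fine partition of $[0,t]$, the step function $K_u=a_{u_j}(R)$, $u\in(u_{j-1},u_j]$, satisfies $\int_0^tK_u\,du+(1-t)b_t(r)\ge K$. Conditioning at time $t$, we obtain
$$\E[(A-K)^+]\ge(1-t)\,\C_t(b_t(r))-\int_0^t\E[(K_u-S_u)^+]\,du.$$
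The first term is at least $e^{-(r+o(1))/\eps}$ and the second at most $e^{-(R-o(1))/\eps}$. Hence $\uP\ge e^{-(r+o(1))/\eps}$.

\emph{Step 2: The initial period.} Given $R>0$ and a small $\eta>0$, choose $t_0\in(0,1)$ with $I(s_0\pm\eta)>Rt_0$. Put $A_\pm=t_0(s_0\pm\eta)+\int_{t_0}^1S_t\,dt$. By the convex order and (B1) at time $t_0$, every calibrated martingale satisfies
\begin{equation}\label{init}
\begin{split}
\E[(A_--K)^+]-e^{-(R-o(1))/\eps}&\le\E[(A-K)^+]\\
&\le\E[(A_+-K)^+]+e^{-(R-o(1))/\eps}.
\end{split}
\end{equation}
It suffices to construct models on $[t_0,1]$. Kellerer's theorem provides one on $[0,t_0]$, and the two are joined conditionally independently given $S_{t_0}$.

\emph{Step 3: Completion.} Fix $\alpha>0$ and an open interval $U$ with $s_0\in U\subseteq(s_0-\eta,s_0+\eta)$ and $\sup_UI<\alpha t_0$. Let $\gamma$ be a martingale measure on step paths on $[t_0,1]$ with values in a fixed compact set. Suppose that its marginals have densities
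$$\gamma_t(x)=\gamma_{t_0}(x)+\int_{t_0}^t(q^+-q^-)(u,x)\,du,$$
where $q^+$ and $q^-$ are the rates at which particles arrive and depart. Suppose further that
\begin{equation}\label{flux}
\gamma_{t_0},\,q^\pm\le e^{-\alpha/\eps}\ \text{ everywhere},\qquad\gamma_{t_0}=0\ \text{ and }\ q^+\le\partial_t\rho_t\ \text{ off }U.
\end{equation}
We claim that, for small $\eps$, the measures $\nu_t=\mu_t-\gamma_t$ are non-negative and increase in the convex order. Kellerer's theorem then extends $\gamma$ to a calibrated model.

The mass and mean of $\nu_t$ are constant. Off $U$, its density is non-negative and non-decreasing in $t$. Hence the prices of calls struck to the right of $U$, and of puts struck to the left of $U$, are non-decreasing. On $U$, the density $\gamma_t$ and the time derivative of the call prices of $\gamma_t$ are at most $Le^{-\alpha/\eps}$. By (B2) this is less than $\rho_t$ and $\partial_t\C_t$. The claim follows.

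\emph{Step 4: Ladders.} Let $t_0<t_1<\ldots<t_N<1$ and let $s_0=x_0,x_1,\ldots,x_N$ be strictly monotone. Choose $z\in U$ on the side of $s_0$ opposite to $x_1$, and let $h,\kappa>0$ be small. In what follows, ``near $x$'' means uniformly distributed on $(x-h,x+h)$.

A particle starts near $x_0$. If it has reached rung $j-1$, it makes a move at an independent time which is uniform on $(t_j,t_j+h)$. With probability $\kappa$ it jumps to a point near $x_j$, thereby reaching rung $j$. It jumps to a point near $z$ with the probability, of order $\kappa$, which makes its expected displacement zero. Otherwise it stays. A particle which misses a rung never moves again. We call this martingale a \emph{ladder}.

\emph{Step 5: An expensive model.} Suppose that $\oG(r)>0$. Choose $v<r$ and $\eta>0$ with $\oG(v)\ge3\eta$. Take $R=2r$ in Step 2 and $\alpha=r/2$ in Step 3. Let $\gamma$ be a ladder of total mass $e^{-r/\eps}$ with rungs $x_j=b_{t_j}(v)$.

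Its initial density and its rates are at most $Le^{-r/\eps}$. For small $h$, arrivals off $U$ occur only at points with $I_t(x)\le(v+r)/2$. So \eqref{flux} follows from (B3). Since $b_t(v)\le s_0+\eta$ for $t\le t_0$, a fine grid and a small $h$ ensure that $A_-\ge K+\eta/2$ for particles which reach the last rung. These have mass $\kappa^Ne^{-r/\eps}$. By Step 3 and \eqref{init}, $\oP\ge e^{-(r+o(1))/\eps}$.

\emph{Step 6: A cheap model.} Suppose that $\uG<0$ on $(0,R]$. As $\uG$ is continuous with $\uG(0)=s_0-K$, there is a small $\eta>0$ such that $\uG\le-3\eta$ on $[0,R]$. In particular $K\ge s_0+3\eta$. Choose $t_0$ as in Step 2 and take $\alpha=I(s_0+\eta)/2$ in Step 3. We will supply the entire growth of $\rho_t$ on the compact set
$$\Omega=\{(t,x):t\le1,\ x\ge s_0+\eta,\ I(x)\le Rt\}\subseteq\{t>t_0\}.$$

Fix $(t^*,y^*)\in\Omega$ and put $v=I_{t^*}(y^*)\le R$, so that $y^*=b_{t^*}(v)$. Take $v'<v$ close to $v$, a fine grid $t_0<\ldots<t_{N+1}<t^*$, and $x_j=a_{t_j}(v')$ for $1\le j\le N+1$. Consider the ladder with rungs $x_0,\ldots,x_N$. Let $T\subseteq\Omega$ be a Borel set of positive measure in a small neighbourhood of $(t^*,y^*)$, and put $m=\partial_t\rho_t(x)\,dt\,dx$ on $T$.

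We add a final move. A particle on rung $N$ draws $(t,y)$ independently from $m/|m|$. At time $t$ it jumps to $y$ with probability $\kappa$, jumps to a point near $x_{N+1}$ with the probability which makes its expected displacement zero, and otherwise stays. Afterwards it does not move. Give this martingale the total mass $\kappa^{-N-1}|m|$.

Its arrival rate in $\{x\ge s_0+\eta\}$ is then exactly $\1_T\,\partial_t\rho_t$. Its initial density and all its rates are at most $L\sup_T\partial_t\rho_t$. If $h$ and the neighbourhood are small, all other arrivals off $U$ occur to the left of $s_0$, at points whose levels $I_t(x)$ are below $\inf_TI_t(x)$ by a fixed margin. By (B3) their rate is $o(\partial_t\rho_t)$.

Moreover $A_+\le K$ on all its paths. This is clear for particles which stay below $s_0+\eta$. For the others, note that $a_u(v)\ge s_0-\eta$ for $u\le t_0$. If $v'$ is close to $v$, the grid is fine, and $h$ and the neighbourhood are small, it follows that
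$$A_+\le\int_0^{t^*}a_u(v)\,du+(1-t^*)b_{t^*}(v)+3\eta\le K.$$

By compactness we can partition $\Omega$, up to a null set and independently of $\eps$, into finitely many such sets $T$. Let $\gamma$ be the sum of the corresponding measures. It satisfies \eqref{flux}, so by Step 3 it extends to a calibrated model.

The remainder $\nu_1$ has density $\rho_{I(x)/R}(x)\le e^{-(R-o(1))/\eps}$ for $s_0+\eta\le x\le b_1(R)$, and $\nu_1\le\mu_1$ beyond $b_1(R)$. Hence, for all $t\in[t_0,1]$,
$$\int(x-s_0-\eta)^+\,d\nu_t\le\int(x-s_0-\eta)^+\,d\nu_1\le e^{-(R-o(1))/\eps}.$$
The payoff $(A_+-K)^+$ vanishes $\gamma$-almost everywhere and is always at most $\int_{t_0}^1(S_t-s_0-\eta)^+\,dt$. Together with \eqref{init} this gives $\uP\le e^{-(R-o(1))/\eps}$.
\end{proof}

\end{document}
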